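# Exact reconstruction and the dimension of Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random scalar products identify a vector $v$ almost surely within a compact subset $T$ of a Hilbert space, assuming only that the canonical Gaussian process is continuous on $T$. For Gaussian measurements, the critical number is the Hausdorff dimension of the set of directions from $v$ to $T$, computed with Gaussian width in place of diameter. More measurements suffice and fewer do not. Subgaussian measurements with bounded marginal densities need at most one more than Gaussian ones. The proof rests on a two-sided estimate for the volume of the range of a continuous Gaussian field on a compact space, with i.i.d. coordinates and a continuous drift. For every such field we obtain the Hausdorff dimension of the range. When the variance is positive, we also decide which compact sets are polar, except in the critical dimension.

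**Résumé. Reconstruction exacte et dimension des processus gaussiens.** Soit $T$ un compact d'un espace de Hilbert sur lequel le processus gaussien canonique est continu. Le nombre critique de mesures gaussiennes qui identifient presque sûrement $v\in T$ est la dimension de Hausdorff de l'ensemble des directions de $v$ vers $T$, calculée en remplaçant le diamètre par l'épaisseur gaussienne. La même notion donne la dimension de l'image de tout champ gaussien continu sur un compact, à coordonnées i.i.d. et à dérive continue.

---

This Note concerns the number of random linear measurements needed to single out a vector in a given set. Let $T$ be a subset of $\mathbb R^n$ or of a Hilbert space, and let $v\in T$ be unknown. We observe $\Gamma v=(\langle X_i,v\rangle)_{i=1}^k$, where the $X_i$ are independent and identically distributed. Every $y\in T$ with $\Gamma y=\Gamma v$ is a candidate for $v$. We ask how likely it is that a false candidate exists, and for which $k$ this probability vanishes.

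A candidate at distance at least $\rho$ from $v$ exists precisely when $\ker\Gamma$ meets the set of directions
$$S_\rho=\Big\{\frac{t-v}{\|t-v\|}:\ t\in T,\ \|t-v\|\ge\rho\Big\}.$$
Mendelson, Pajor and Tomczak-Jaegermann [12] treated arbitrary $T\subset\mathbb R^n$ and isotropic subgaussian measurements. They showed that this event has probability at most $e^{-ck}$ once $k$ exceeds a multiple of the squared Gaussian width of $S_\rho$. The Gaussian case goes back to [17] and [5]. This condition is free of $n$, but it does not say when the probability is zero. In $\mathbb R^n$ the answer to that question is given by Hausdorff dimension, through the projection theorems of Marstrand and Mattila [11]. In infinite dimension this answer is false (Example 12).

The same question appears in the theory of random fields as the polarity of points, and it is closely tied to the dimension of the range. Sharp results are known under regularity assumptions on the covariance. See [9] and [1], see [18] for fractional Brownian motion with drift, and see [2,6] for the critical dimension. More irregular processes on an interval are studied in [16,3,7]. There the lower bounds by capacity and the upper bounds by Hausdorff measure eventually separate. For a logarithmic modulus of continuity, [3] leaves a whole interval of dimensions undecided.

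Here we assume no regularity beyond continuity of the paths. The upper bounds are routine covering arguments, and the point is that they can be reversed without loss in the critical exponent. The usual energy method cannot do this, because it pushes forward a fixed measure on $T$. For the Euclidean ball $B_2^n$ it detects a range of radius about $\sqrt k$, whereas the true radius is about $\sqrt n$. The difference comes from points that depend on $\Gamma$. We construct a measure which depends on the process and finds such points at all scales at once.

Throughout, $T$ is a compact metric space and $g$ is a centered Gaussian process on $T$ with continuous paths. Let $g_1,\dots,g_k$ be independent copies of $g$, let $f:T\to\mathbb R^k$ be continuous, and put
$$\Gamma=f+(g_1,\dots,g_k).$$

**Definition 1.** For nonempty $B\subset T$, let
$$w(B)=\mathbb E\sup_{t\in B}g(t),\qquad \omega(B)=w(B)+\operatorname{diam}f(B).$$
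For $p>0$, let
$$\omega_p(T)=\inf\Big(\sum_i\omega(B_i)^p\Big)^{1/p},\qquad \dim_\omega T=\inf\{p>0:\ \omega_p(T)=0\},$$
where the first infimum is over countable covers $(B_i)$ of $T$. When $f=0$ we write $w_p$ and $\dim_w$.

The quantity $\omega_p$ is nonincreasing in $p$, and $\omega_p^p$ is countably subadditive. By the majorizing measure theorem [19], $w(B)$ is equivalent to $\gamma_2(B,d_g)$, where $d_g(s,t)=\|g(s)-g(t)\|_{L_2}$. Hence $\dim_w$ depends only on the metric $d_g$.

We write $|\cdot|$ for the Euclidean norm, and $\operatorname{vrad}(E)=(\operatorname{vol}E/\operatorname{vol}B_2^k)^{1/k}$ for $E\subset\mathbb R^k$. The letters $c,C$ denote positive absolute constants, and $c(\varepsilon)>0$ depends only on $\varepsilon$.

**Theorem 2.** *For every $k\ge1$ and $0<\varepsilon\le1$,*
$$c(\varepsilon)\,\omega_{(1+\varepsilon)k}(T)\le\big(\mathbb E\operatorname{vrad}(\Gamma(T))^{-k}\big)^{-1/k}\le\big(\mathbb E\operatorname{vrad}(\Gamma(T))^{k}\big)^{1/k}\le C\,\omega_k(T).$$
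*In particular, $\Gamma(T)$ almost surely has positive volume if $\dim_\omega T>k$, and zero volume if $\dim_\omega T<k$.*

For Gaussian images of convex bodies, the expected volumes are multiples of the intrinsic volumes. Mourtada [14] estimated their generating function by covering numbers and local widths.

**Theorem 3.** *Almost surely, $\dim_H\Gamma(T)=\min\{k,\dim_\omega T\}$.*

**Remark 1.** If $(T,d_g)$ has finite box dimension, Dudley's bound gives $w(B)=O(r\sqrt{\log(1/r)})$ for sets of small $d_g$-diameter $r$. Then $\dim_wT$ is the Hausdorff dimension of $(T,d_g)$, and one recovers the classical formula.

**Theorem 4.** *Assume that $\mathbb Eg(t)^2=1$ for all $t$, and put $R=w(T)+\max|f|$. For every $k\ge1$ and $0<\varepsilon\le1$,*
$$e^{-CR^2}\Big(\frac{c(\varepsilon)\,\omega_{(1+\varepsilon)k}(T)}{\sqrt k}\Big)^k\le\mathbb P\big(0\in\Gamma(T)\big)\le e^{CR^2}\Big(\frac{C\,\omega_k(T)}{\sqrt k}\Big)^k.$$

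The drift allows one to replace the point $0$ by any compact target.

**Corollary 5.** *Assume that $\sigma(t)=\|g(t)\|_{L_2}>0$ on $T$, and let $F\subset\mathbb R^k$ be compact. Let $D=\dim_\omega(T\times F)$ for the process $g(t)/\sigma(t)$ and the drift $(f(t)-y)/\sigma(t)$, where $(t,y)\in T\times F$. Then $\Gamma(T)$ meets $F$ with positive probability if $D>k$, and with probability zero if $D<k$.*

We return to reconstruction, in a separable Hilbert space $H$.

**Definition 6.** A measurement is a linear map $t\mapsto\langle X,t\rangle$ from $H$ to random variables. It is *Gaussian* if $\langle X,t\rangle$ has law $N(0,\|t\|^2)$ for every $t$. It is *regular subgaussian* if there is $\alpha$ such that, for all unit vectors $t$ and all $u>0$,
$$\|\langle X,t\rangle\|_{\psi_2}\le\alpha,\qquad\mathbb P(|\langle X,t\rangle|\le u)\le\alpha u.$$

Gaussian measurements are regular subgaussian, and so are those with independent coordinates uniform on $[-1,1]$. Some small ball condition is needed for almost sure statements, since $k$ vectors of random signs annihilate $e_1-e_2$ with probability $2^{-k}$.

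For subsets of $H$, the symbols $w$, $w_p$ and $\dim_w$ refer to the Gaussian measurement, with $w$ defined as a supremum over finite subsets. Let $T\subset H$ be compact, and assume that the Gaussian measurement has a continuous version on $T$. This is automatic in $\mathbb R^n$. Every subgaussian measurement then has a continuous version on $T$ [10, Chapter 12], and we use these versions.

**Corollary 7.** *Let $T$ be as above, let $v\in T$, and put $D=\dim_w\bigcup_{\rho>0}S_\rho$.*

*(i) If $k>D$ and the measurements are regular subgaussian, then almost surely $v$ is the only $y\in T$ with $\Gamma y=\Gamma v$.*

*(ii) If $k<D$ and the measurements are Gaussian, then with positive probability there is another such $y$.*

*The same holds for injectivity of $\Gamma$ on $T$, with $D$ computed from all normalized differences of distinct points of $T$.*

Thus the least sufficient number of Gaussian measurements is $\lceil D\rceil$ when $D$ is finite and not an integer, and is $D$ or $D+1$ when $D$ is an integer. Whenever $k$ Gaussian measurements suffice, so do $k+1$ regular subgaussian ones.

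In the range of $k$ considered in [12], we also obtain the size of the failure probability.

**Corollary 8.** *For $T$ as above, Gaussian measurements, $k\ge w(S_\rho)^2$ and $0<\varepsilon\le1$,*
$$\frac{c(\varepsilon)\,w_{(1+\varepsilon)k}(S_\rho)}{\sqrt k}\le\mathbb P\big(\exists y\in T:\ \Gamma y=\Gamma v,\ \|y-v\|\ge\rho\big)^{1/k}\le\frac{C\,w_k(S_\rho)}{\sqrt k}.$$

We turn to the proofs. Write $\operatorname{diam}_g$ for the diameter in $d_g$, and note that $\operatorname{diam}_gB\le Cw(B)$. We use the Sudakov–Fernique comparison and the following standard facts [10].

(G1) *Sudakov's inequality.* A subset of $B$ with mutual $d_g$-distances larger than $r$ has at most $\exp(Cw(B)^2/r^2)$ points. In particular, $B$ splits into at most $e^k$ parts of $d_g$-diameter at most $Cw(B)/\sqrt k$.

(G2) *Concentration.* Consider an almost surely finite supremum of jointly Gaussian variables with arbitrary means and variances at most $\sigma^2$. It deviates from its mean by $u$ or more, in a given direction, with probability at most $e^{-u^2/(2\sigma^2)}$.

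(G3) *Chevet's inequality,* combined with (G2). For $j\ge1$,
$$\|\operatorname{diam}\Gamma(B)\|_{L_j}\le C\big(\omega(B)+\sqrt{k+j}\,\operatorname{diam}_gB\big).$$

The first step is a Frostman lemma for $\omega$. As in Howroyd's proof for diameters [8], it goes through weighted covers. Concentration lets us pass from weighted covers to ordinary ones.

**Lemma 9.** *Let $0<\delta\le1$, $p\ge\delta$ and $q\ge(1+2\delta)p$, and suppose that $\omega_q(T)>0$. There is a probability measure $\mu$ on $T$ such that every nonempty Borel set $B$ satisfies*
$$\mu(B)\le\big(K(\delta)\,\omega(B)/\omega_q(T)\big)^p,$$
*where $K(\delta)$ depends only on $\delta$.*

*Proof.* We may take $q=(1+2\delta)p$. Multiplying $g$ and $f$ by a constant, it suffices to prove that $\omega_q(T)<K(\delta)$ whenever no probability measure satisfies
$$\mu(B)\le\omega(B)^p\quad\text{for all nonempty Borel sets }B.\tag{1}$$

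By continuity of the paths, (1) is equivalent to its restriction to open sets. Each open set imposes a weakly closed condition on $\mu$. By compactness, finitely many open sets $B_i$, all with $\omega(B_i)<1$, already give incompatible conditions. The vector $(\mathbf 1_{B_i}(t))_i$ takes finitely many values, so linear programming duality provides $c_i\ge0$ with
$$\sum_ic_i\mathbf 1_{B_i}\ge1\ \text{ on }T,\qquad\sum_ic_i\,\omega(B_i)^p<1.$$
Choose $u_i\in(\omega(B_i),1)$ with $\sum_ic_iu_i^p\le1$. For $j\ge1$ put
$$I_j=\{i:2^{-j}\le u_i<2^{1-j}\},\qquad A_j=\Big\{t:\sum_{i\in I_j}2j^2c_i\mathbf 1_{B_i}(t)\ge1\Big\}.$$
The sets $A_j$ cover $T$, because $\sum_j(2j^2)^{-1}<1$.

Fix $j$, and put $u=2^{1-j}$ and $M=2j^22^{jp}$. The weights $2j^2c_i$, $i\in I_j$, have sum at most $M$. Let $r=C_1u/\sqrt{\delta\log M}$, and call $s,t$ *close* if $d_g(s,t)\le r$ and $|f(s)-f(t)|\le u$.

Consider a subset of $A_j$ in which no two points are close. If $C_1$ is large enough, (G1) shows that it has at most $M^\delta$ points in each $B_i$, $i\in I_j$. Summing with the weights, it has at most $M^{1+\delta}$ points in all. Take a maximal such subset. For each of its points $z$, let $A_{j,z}$ be the set of points of $A_j$ close to $z$. These sets cover $A_j$.

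Suppose that $g-g(z)$ exceeds $u+\lambda r$ at a point of $A_{j,z}$. Then it does so at a point of $B_i\cap A_{j,z}$ for a family of indices $i\in I_j$ of total weight at least one. By (G2), this has probability at most $Me^{-\lambda^2/2}$. Integrating in $\lambda$ gives
$$\omega(A_{j,z})\le3u+Cr\sqrt{\log M}\le Cu/\sqrt\delta.$$
Therefore
$$\omega_q(T)^q\le(C/\sqrt\delta)^q\sum_{j\ge1}4j^4\,2^{-j\delta p}.$$
Since $q\ge p\ge\delta$, this bounds $\omega_q(T)$ in terms of $\delta$ alone. ∎

From now on we use the pseudometric
$$d(s,t)=\big(k\,d_g(s,t)^2+|f(s)-f(t)|^2\big)^{1/2}.$$
Following Fernique [4], we couple a copy $h$ of $g$ with a point $Z$ of law $\mu$ so as to maximize $\mathbb Eh(Z)$. This single coupling makes $h(Z)$ locally large at every scale.

**Lemma 10.** *Let $\mu$ satisfy (1). There is a pair $(h,Z)$, with $h$ a copy of $g$ and $Z$ of law $\mu$, such that for all $z\in T$ and $0<r\le u$,*
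$$\mathbb P\big(d(Z,z)\le r,\ h(Z)-h(z)\le u\big)\le(4u)^p+e^{-ku^2/(2r^2)}.$$

*Proof.* The cost $(t,h)\mapsto-h(t)$ is continuous on $T\times C(T)$, and is dominated by the integrable function $\|h\|_\infty$. Kantorovich duality [20, Theorems 4.1 and 5.10] gives an optimal coupling and a lower semicontinuous $\psi:T\to\mathbb R\cup\{+\infty\}$ such that, almost surely, $\psi(Z)<\infty$ and $Z$ maximizes $h-\psi$ over $T$.

Let $E=\{t:d(t,z)\le r,\ \psi(t)<\infty\}$, which we may assume nonempty, and put
$$\Phi=\sup_{t\in E}\big(h(t)-h(z)-\psi(t)\big).$$
This is finite, since $\psi$ is bounded below. By (G2), $\Phi>\mathbb E\Phi-u$ outside an event of probability $e^{-ku^2/(2r^2)}$.

If $Z\in E$, then $h(Z)-h(z)=\Phi+\psi(Z)$. So when $\Phi>\mathbb E\Phi-u$, the event in the lemma forces $Z$ into the deterministic set
$$B=\{t\in E:\ \psi(t)\le2u-\mathbb E\Phi\}.$$
If $B$ is nonempty, restricting the supremum to $B$ gives $\mathbb E\Phi\ge w(B)-2u+\mathbb E\Phi$. Thus $w(B)\le2u$. Also $\operatorname{diam}f(B)\le2r\le2u$, and (1) yields $\mu(B)\le(4u)^p$. ∎

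The next lemma is the main step. We let $h$ lean slightly towards a random linear combination of copies of $g$. The random coefficients spread out the image of $Z$, and hypercontractivity shows that the leaning costs little. Hypercontractive bounds on collisions in a partition are familiar from locality sensitive hashing [13].

**Lemma 11.** *Let $\mu$ satisfy (1) with $0<p\le2k$. Let $0<\tau<1$ and $\beta=(1-\tau^2)/(1+\tau^2)$. Let $G$ be a vector of $m=4k$ independent copies of $g$. There is a random probability measure $\nu$ on $T$, depending measurably on $G$, with the following property. If, given $G$, the points $Z_1,Z_2$ are independent with law $\nu$, and*
$$\Delta^2=d(Z_1,Z_2)^2+|G(Z_1)-G(Z_2)|^2,$$
*then for $0<\rho\le1/e$,*
$$\mathbb P(\Delta\le\rho)\le C^k\big(\tau^{-1}\rho\log^{3/2}(1/\rho)\big)^{p\beta}.$$

*Proof.* Write the coupling of Lemma 10 as $Z=\zeta(h,U)$, with $\zeta$ Borel and $U$ uniform on $[0,1]$, independent of $h$. Let $\theta$ be uniform on $\tau B_2^m$ and let $g'$ be a copy of $g$, with $G,\theta,g',U$ independent. Set
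$$h=\langle\theta,G\rangle+\sqrt{1-|\theta|^2}\,g',\qquad Z=\zeta(h,U),\qquad N=G-\theta h.$$
Given $\theta$, the process $h$ is a copy of $g$. Hence $(h,Z)$ is the coupling of Lemma 10 and is independent of $\theta$. Let $\nu$ be the conditional law of $Z$ given $G$.

Two independent copies of $(\theta,g',U)$, used with the same $G$, give $h_i,Z_i,N_i$ and $\xi_i=(\theta_i,h_i,U_i)$ for $i=1,2$. We need two properties of this construction.

First, every Borel set $E$ satisfies
$$\mathbb P(\xi_1\in E,\ \xi_2\in E)\le\mathbb P(\xi_1\in E)^{1+\beta}.\tag{2}$$
Indeed, given the $\theta_i$ and $U_i$, the processes $h_1,h_2$ are jointly Gaussian with correlation $\langle\theta_1,\theta_2\rangle\in[-\tau^2,\tau^2]$. Nelson's inequality [15] states that then
$$\mathbb E\,\phi_1(h_1)\phi_2(h_2)\le\|\phi_1\|_{1+\tau^2}\|\phi_2\|_{1+\tau^2}.$$
Apply it to indicators, and average over the independent pairs $(\theta_i,U_i)$ using Jensen's inequality. This gives (2).

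Second, given $\theta_i$, the Gaussian processes $N_i$ and $h_i$ are uncorrelated, hence independent. Therefore, given $\xi_i$,
$$N_i(s)-N_i(t)\ \text{ is centered Gaussian with covariance }\ d_g(s,t)^2(I-\theta_i\theta_i^{\mathsf T}).\tag{3}$$

Fix $\rho$, and put
$$L=\log(1/\rho),\qquad\eta=\rho^{2k},\qquad r=4L\rho,\qquad b=9\sqrt L\,r.$$
We use a random finite partition of $T$, independent of everything above, in which $s$ and $t$ share a cell with probability $e^{-kd(s,t)/\rho}$.

To construct it, let $\phi=\sqrt k\,g+\langle\gamma,f\rangle$, where $\gamma$ is an independent standard Gaussian vector in $\mathbb R^k$. Then $\mathbb E|\phi(s)-\phi(t)|=\sqrt{2/\pi}\,d(s,t)$. Take a Poisson process on $C(T)\times\mathbb R$ with intensity $(k/\rho)\sqrt{\pi/2}\ \mathrm{Law}(\phi)\otimes dx$. For each of its points $(\phi,x)$, cut $T$ into $\{\phi\le x\}$ and $\{\phi>x\}$. Only finitely many cuts are nontrivial, and the number separating $s$ from $t$ is Poisson with mean $kd(s,t)/\rho$.

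In each cell $Q$ of positive measure, choose a center $z_Q$ with law $\mu(\cdot\,|Q)$, using fresh randomness. Let $Q_i$ be the cell containing $Z_i$. Then
$$\mathbb P(\Delta\le\rho)\le e^k\,\mathbb P(\Delta\le\rho,\ Q_1=Q_2).\tag{4}$$
We discard three kinds of events.

(a) $Q_1=Q_2$ and $\mu(Q_1)<\eta$. By (2), the probability is at most
$$\mathbb E\sum_{\mu(Q)<\eta}\mu(Q)^{1+\beta}\le\eta^\beta.$$

(b) $\mu(Q_i)\ge\eta$ and $d(Z_i,z_{Q_i})>r$. For each $i$, the probability is at most
$$\eta^{-1}\iint_{d(s,t)>r}e^{-kd(s,t)/\rho}\,d\mu(s)\,d\mu(t)\le\eta^{-1}e^{-4kL}=\eta.$$

(c) $d(Z_i,z_{Q_i})\le r$ and $|N_i(Z_i)-N_i(z_{Q_i})|>4\sqrt L\,r$. By (3), for each $i$ this is at most as likely as a standard Gaussian vector in $\mathbb R^{4k}$ having norm above $4\sqrt{kL}$. That probability is at most $e^{-2kL}=\eta$.

On what remains of the event on the right of (4), both $Z_i$ lie in one cell $Q$, within distance $r$ of $z_Q$. Put $V_i=\theta_i\,(h_i(Z_i)-h_i(z_Q))$. Since
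$$G(Z_i)-G(z_Q)=V_i+N_i(Z_i)-N_i(z_Q),$$
we have $|V_1-V_2|\le\rho+8\sqrt L\,r\le b$.

Condition on the partition and the centers. For $y\in\mathbb R^m$, let $E_{Q,y}$ be the set of $\xi=(\theta,h,U)$ for which
$$Z\in Q,\qquad d(Z,z_Q)\le r,\qquad|\theta\,(h(Z)-h(z_Q))-y|\le2b.$$
On the remaining event, $\xi_1$ and $\xi_2$ both belong to $E_{Q,y}$ for every $y$ within distance $b$ of $V_1$. Moreover, $\sum_Q\int\mathbb P(E_{Q,y})\,dy\le\operatorname{vol}(2bB_2^m)$. By (2), the remaining event has probability at most
$$\frac1{\operatorname{vol}(bB_2^m)}\sum_Q\int\mathbb P(E_{Q,y})^{1+\beta}\,dy\le2^m\sup_{Q,y}\mathbb P(E_{Q,y})^\beta.\tag{5}$$

Let $a=h(Z)-h(z_Q)$ and $u_0=2b/\tau$. Given $(h,Z)$, the probability that $|\theta a-y|\le2b$ is at most
$$\min\{1,(u_0/|a|)^m\}=\int_{u_0}^\infty\mathbf 1_{\{|a|\le u\}}\,mu_0^m\,u^{-m-1}\,du.$$
Since $m\ge2p$ and $u_0\ge18\sqrt L\,r$, Lemma 10 gives
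$$\mathbb P(E_{Q,y})\le2(4u_0)^p+\eta.$$
Finally, $4u_0=288\,\tau^{-1}L^{3/2}\rho$ and $\eta\le\rho^p$. Combining (4), (5) and (a)–(c) proves the lemma. ∎

*Proof of Theorems 2 and 3.* We begin with the upper bounds. Given $B\subset T$, use (G1) to split it into at most $e^k$ parts $B'$ with $\operatorname{diam}_gB'\le Cw(B)/\sqrt k$. By (G3), each part satisfies $\mathbb E(\operatorname{diam}\Gamma(B'))^k\le(C\omega(B))^k$. Summing over a cover of $T$ gives the last inequality of Theorem 2. The middle one is Jensen's inequality.

Also by (G3), $\mathbb E(\operatorname{diam}\Gamma(B))^p\le C(k,p)\,\omega(B)^p$ for every $p>0$. Hence $\omega_p(T)=0$ implies $\dim_H\Gamma(T)\le p$ almost surely.

For the lower bounds, suppose that (1) holds for some $p\le2k$, and take $G,\nu,Z_1,Z_2$ from Lemma 11. Let $O$ consist of the first $k$ rows of a uniformly random orthogonal $m\times m$ matrix, and let $G'$ be a vector of $k$ independent copies of $g$. Take $O$, $G'$ and $(G,Z_1,Z_2)$ independent. We may realize $\Gamma$ as
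$$\Gamma=f+(OG+G')/\sqrt2.$$
We claim that for every $u>0$,
$$\mathbb P\big(|\Gamma(Z_1)-\Gamma(Z_2)|\le u\ \big|\ G,Z_1,Z_2\big)\le(Cu/\Delta)^k.\tag{6}$$

Under this conditioning the difference equals $y+(Ox+\sigma\gamma)/\sqrt2$. Here $\gamma$ is standard Gaussian, and $x,y,\sigma$ are fixed, with $|x|^2+|y|^2+k\sigma^2=\Delta^2$. We may assume that $u\le\Delta/8$. Recall that $\operatorname{vol}(uB_2^k)\le(Cu/\sqrt k)^k$.

If $|x|\ge\Delta/4$, use that $Ox$ is a $k$-dimensional marginal of the uniform measure on $|x|S^{4k-1}$. Its density is at most $(C\sqrt k/|x|)^k$. If $\sqrt k\,\sigma\ge\Delta/4$, use that the density of $\sigma\gamma$ is at most $\sigma^{-k}$. In the remaining case $|y|\ge0.9\Delta$, and given $O$ the event confines $\sigma\gamma/\sqrt2$ to a ball of radius $u$ at distance at least $\Delta/2$ from the origin. This is impossible if $\sigma=0$. Otherwise the density on that ball is at most
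$$(\pi\sigma^2)^{-k/2}e^{-\Delta^2/(4\sigma^2)}\le(C\sqrt k/\Delta)^k.$$
This proves (6). Let $\lambda$ be the image of $\nu$ under $\Gamma$, a probability measure on $\Gamma(T)$.

For Theorem 3, let $0<s<p<\min\{k,\dim_\omega T\}$. By Lemma 9, (1) holds after rescaling $g$ and $f$. Choose $\tau$ so small that $p\beta>s$. Lemma 11 gives $\mathbb E\Delta^{-s}<\infty$. As $s<k$, (6) yields
$$\mathbb E\iint|x-x'|^{-s}\,d\lambda(x)\,d\lambda(x')\le C(k,s)\,\mathbb E\Delta^{-s}<\infty.$$
A set carrying a probability measure of finite $s$-energy has Hausdorff dimension at least $s$ [11]. Theorem 3 follows.

For Theorem 2, we may assume that $\omega_{(1+\varepsilon)k}(T)>0$. Apply Lemma 9 with $p=(1+\varepsilon/2)k$, $q=(1+\varepsilon)k$ and $\delta=\varepsilon/6$. Rescale so that $\omega_q(T)=K(\delta)$, which gives (1). Take $\tau^2=\varepsilon/20$, so that $p\beta\ge(1+\varepsilon/3)k$. Absorbing the logarithm in Lemma 11, we get
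$$\mathbb P(\Delta\le\rho)\le K_1^k\rho^{(1+\varepsilon/4)k}\quad(\rho\le1/e),\qquad\text{hence}\qquad\mathbb E\Delta^{-k}\le K_2^k,$$
where $K_1,K_2$ depend only on $\varepsilon$.

The function $x\mapsto\lambda(x+uB_2^k)$ is supported on $\Gamma(T)+uB_2^k$. Applying the Cauchy–Schwarz inequality to it gives
$$\operatorname{vrad}(\Gamma(T)+uB_2^k)^{-k}\le u^{-k}\,(\lambda\otimes\lambda)\{|x-x'|\le2u\}.$$
By (6), the right side has expectation at most $(CK_2)^k$. Since $\Gamma(T)$ is compact, letting $u\downarrow0$ gives $\mathbb E\operatorname{vrad}(\Gamma(T))^{-k}\le(CK_2)^k$. Undoing the rescaling completes the proof. ∎

*Proof of Theorem 4.* By (G1), $T$ is covered by $M\le e^{CR^2}$ closed $d_g$-balls of radius $1$. Let $T'$ be one of them, with center $t_0$. On $T'$ the function $a(t)=\mathbb Eg(t)g(t_0)$ takes values in $[1/2,1]$. Put
$$\tilde g=g/a-g(t_0),\qquad\tilde f=f/a,$$
and let $\tilde\Gamma,\tilde w,\tilde\omega$ be the corresponding objects on $T'$. The process $\tilde g$ is independent of $g(t_0)$, and $\Gamma/a=\tilde\Gamma+(g_i(t_0))_{i\le k}$. If $\gamma_k$ is the standard Gaussian measure, it follows that
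$$\mathbb P(0\in\Gamma(T'))=\mathbb E\,\gamma_k(\tilde\Gamma(T')).\tag{7}$$

The passage from $g$ to $\tilde g$ is the central projection of a spherical cap in $L_2$ onto its tangent hyperplane. Thus $d_g\le d_{\tilde g}\le6d_g$, and by comparison $w\le\tilde w\le6w$. For $B\subset T'$ we also have
$$\operatorname{diam}\tilde f(B)\le2\operatorname{diam}f(B)+4R\operatorname{diam}_gB,$$
$$\operatorname{diam}f(B)\le\operatorname{diam}\tilde f(B)+2R\operatorname{diam}_gB.$$
Refine covers by (G1). We find that for $q\ge k$, the numbers $\omega_q(T')$ and $\tilde\omega_q(T')$ agree up to a factor $C(1+R/\sqrt k)$. The $k$-th power of this factor is at most $C^ke^{R^2}$.

For the upper bound, use $\gamma_k(E)\le(C\operatorname{vrad}(E)/\sqrt k)^k$ in (7), apply Theorem 2, and sum over the balls.

For the lower bound, let $q=(1+\varepsilon)k$. By subadditivity, some ball satisfies $\omega_q(T')^k\ge\omega_q(T)^k/M$. By Theorem 2, (G3) and Markov's inequality, with probability at least $1/2$ both
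$$\operatorname{vrad}(\tilde\Gamma(T'))\ge c(\varepsilon)\,\tilde\omega_q(T')\quad\text{and}\quad\tilde\Gamma(T')\subset C(R+\sqrt k)B_2^k$$
hold. On the last ball the Gaussian density is at least $e^{-C(R^2+k)}$. Since $\operatorname{vol}B_2^k\ge(c/\sqrt k)^k$, the lower bound follows from (7). ∎

*Proof of Corollaries 5, 7 and 8.* Corollary 5 is Theorem 4 applied on $T\times F$.

For the other two, consider the process $Y(t)=(\Gamma t-\Gamma v)/\|t-v\|$ on the compact set $T_\rho=\{t\in T:\|t-v\|\ge\rho\}$. In the Gaussian case its coordinates have variance one, and the width of a subset of $T_\rho$ is that of its image in $S_\rho$. Theorem 4 gives Corollary 8. By countable subadditivity $D=\sup_\rho\dim_wS_\rho$, so it also gives Corollary 7(ii).

For (i), choose $D<p<k$. Let $B\subset T_\rho$ have width at most $u\in(0,1)$, and fix $t_0\in B$. Generic chaining and the majorizing measure theorem [19] give
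$$\mathbb E(\operatorname{diam}Y(B))^j\le C(k,j,\alpha)\,u^j\qquad(j\ge1).$$
If $Y$ vanishes somewhere on $B$, then $|Y(t_0)|\le u^{p/k}$ or $\operatorname{diam}Y(B)\ge u^{p/k}$. The first event has probability at most $\alpha^ku^p$. Taking $j\ge p/(1-p/k)$, the second has probability at most $C(k,p,\alpha)u^p$. Since $w_p(S_\rho)=0$, a union bound shows that $Y$ almost surely has no zero on $T_\rho$. Now let $\rho\to0$ along a sequence.

For injectivity, argue in the same way on $\{(s,t)\in T\times T:\|s-t\|\ge\rho\}$. ∎

We finish by showing that $\dim_w$ differs from the usual dimensions, and that the loss $\varepsilon$ in Theorem 2 is necessary.

**Example 12.** Let $(e_{j,i})$ be orthonormal, and take integers $N_j\ge2$ and numbers $r_j>0$. Put $P_j=N_1\cdots N_j$ and $W_j=r_j\sqrt{\log N_j}$. Assume that $r_j$ and $W_j$ at least halve at each step. The set
$$A=\Big\{\sum_jr_je_{j,i_j}:\ 1\le i_j\le N_j\Big\}$$
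is a compact subset of a sphere, and the Gaussian measurement is continuous on it. Fixing $i_1,\dots,i_j$ divides $A$ into $P_j$ cylinders. They have diameter at most $Cr_{j+1}$, width at most $CW_{j+1}$, and mutual distances larger than $r_j$. If $\mu$ is the uniform product measure, (G1) gives
$$w(B)\ge2c_0\,r_j\sqrt{\log(\mu(B)P_j)}\qquad\text{whenever }\mu(B)P_j\ge1,\tag{8}$$
with $c_0>0$ absolute.

Given $0<a<b$, take $r_1=1$, $N_1$ large, and
$$r_{j+1}=P_j^{-1/a},\qquad N_{j+1}=\big\lceil\exp(P_j^{2/a-2/b})\big\rceil.$$
Then $W_{j+1}$ is of order $P_j^{-1/b}$. The cylinders show that $\dim_HA\le a$, that $\dim_wA\le b$, and that the upper box dimension is infinite.

Let $0<\delta<1$. If $P_{j+1}^{\delta-1}\le\mu(B)<P_j^{\delta-1}$, then (8) gives $w(B)\ge c\sqrt\delta\,P_j^{-1/b}$. Hence $\mu(B)=O(w(B)^{b(1-\delta)})$ uniformly in $B$, and so $\dim_wA=b$. Thus $A\cup\{0\}$ can have arbitrarily small Hausdorff dimension, while at least $b$ Gaussian measurements are needed to identify $0$ in it almost surely.

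**Remark 2.** In $\mathbb R^n$, positive Hausdorff measure for the gauge $u^k/\log^2(1/u)$ already forces the range to have positive volume. No such refinement holds for widths in general. Let $\varphi$ be any continuous increasing function with $\varphi(u)=u^{k+o(1)}$ as $u\to0$. We construct $A$ as in Example 12 so that $\sum_i\varphi(w(B_i))$ is bounded away from zero over all covers of $A$, although $\operatorname{vol}\Gamma(A)=0$ almost surely.

Take $W_1=1$, and define $W_{j+1}$ by $\varphi(c_0W_{j+1})=2/P_j$. Choose each $N_j$ very large after $W_j$ is fixed, and set $r_j=W_j/\sqrt{\log N_j}$. Suppose that $2/P_j\le\mu(B)<2/P_{j-1}$ with $j\ge2$. If $\mu(B)P_j\ge\sqrt{N_j}$, then (8) gives $w(B)\ge c_0W_j$. Otherwise it gives $w(B)\ge c_0r_j$, and $\mu(B)\le N_j^{-1/2}\le\varphi(c_0r_j)$ for $N_j$ large. In both cases $\mu(B)\le\varphi(w(B))$. Sets of measure at least $2/P_1$ have width at least $c_0r_1$. This proves the claim about covers.

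For the volume, separate the indices $i$ according to whether $|\Gamma e_{j,i}|\le\delta\sqrt{\log N_j}$. This gives
$$\mathbb E\operatorname{vol}\Gamma(A)\le C(k)\Big(P_{j-1}(\delta W_j+W_{j+1})^k+N_j^{-\delta^2/4}P_jW_{j+1}^k\Big).$$
Since $P_jW_{j+1}^k=P_j^{o(1)}$, choosing first $\delta$ small and then $N_j$ large makes the right side smaller than $1/j$. Hence $\operatorname{vol}\Gamma(A)=0$ almost surely.
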